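\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}

\title{Non-Uniform Stochastic Average Gradient with Optimal Rates\\for Every Smoothness Profile and Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\norm#1{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of minimizing, with probability $1-\delta$, a $\mu$-strongly-convex average of $n$ convex functions whose gradients have different Lipschitz constants $L_i$. We describe a variant of SAGA that has an accelerated linear rate under any non-uniform sampling scheme. When it samples from a mixture of the distributions proportional to $1$, $L_i^{1/2}$ and $L_i^{1/3}$, it reaches relative accuracy $\epsilon$ using
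\[
O\Big(nR+S_2R+\min\big\{S_3R^{2/3}\log^{1/3}(1/\delta),\;S_3^{3/2}R\big\}\Big)
\]
gradients, where $R=\log(n/\epsilon)$ and $S_k=\sum_i(L_i/n\mu)^{1/k}$. For small $\epsilon$, we show that everything after the first term is necessary up to a universal constant. The lower bound holds for all randomized first-order algorithms, for every list of Lipschitz constants with mean at least $2\mu$, and for every $\delta\in[0,1/2]$.
\end{abstract}

\section{Introduction}

Training a conditional random field (CRF), like many other learning tasks, means minimizing an average of $n$ smooth losses. Each gradient requires inference in a graphical model, so the number of gradients is the natural measure of cost. The examples are also unequal: the gradient for a long sentence can change much faster than the gradient for a short one. Methods that store past gradients, such as SAG~\citep{roux} and SAGA~\citep{saga}, converge linearly using one example per iteration, but under uniform sampling their rates depend on the largest Lipschitz constant.

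\citet[Proposition~1]{source} analyzed SAGA under non-uniform sampling (NUS). They proved that it converges linearly for any positive sampling probabilities. They also proved that a version using two samples per iteration needs $O((n+\bar L/\mu)\log(1/\epsilon))$ iterations, where $\bar L$ is the mean of the Lipschitz constants $L_i$. Later work removed the second sample~\citep{jacsketch} and used acceleration to replace $\bar L/\mu$ by $\sum_i\sqrt{L_i/n\mu}$~\citep{jst,wang}. All of these results bound the \emph{expected} error. To obtain a guarantee for a single run one applies Markov's inequality, and then $\log(1/\delta)$ multiplies the entire rate. This leaves two questions open. What does confidence really cost when the examples are unequal, and how should we sample if we want it?

We answer both questions up to constants. We add momentum to SAGA, along with a safeguard that recomputes a stored gradient when it may have become inaccurate. The method is accelerated under any NUS scheme, and with a particular scheme its cost grows only like $\log^{1/3}(1/\delta)$ until it levels off at a bound that holds with certainty. The coefficient of this term is the sum of the \emph{cube roots} of the normalized Lipschitz constants. We then prove a matching lower bound for each list $L_1,\dots,L_n$ separately. To our knowledge, no published result determines this joint dependence on the $L_i$ and on $\delta$.

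\section{Conditional Random Fields and Finite Sums}
\label{sec:setting}

We consider the problem
\begin{equation}
\label{eq:problem}
\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^nf_i(w),
\end{equation}
where each $f_i$ is convex with an $L_i$-Lipschitz gradient ($L_i>0$), and $f$ is $\mu$-strongly-convex with minimizer $w^*$. We are given the $L_i$, $\mu$, a starting point $w^0$, and a positive bound $\Delta\ge f(w^0)-f(w^*)$. We call $w$ an \emph{$\epsilon$-solution} if $f(w)-f(w^*)\le\epsilon\Delta$, which implies $\norm{w-w^*}^2\le2\epsilon\Delta/\mu$.

For an $\ell_2$-regularized CRF we have $f_i(w)=-\log p(y_i|x_i,w)+\frac\lambda2\norm w^2$, and we can take $\mu=\lambda$ and $\Delta=f(w^0)$. The Hessian of the first term is a covariance matrix of the features, so a valid $L_i$ is $\lambda$ plus a quarter of the squared diameter of the feature vectors of example $i$.

Our rates use the quantities
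\[
\kappa_i=\frac{L_i}{n\mu},\qquad S_2=\sum_{i=1}^n\kappa_i^{1/2},\qquad S_3=\sum_{i=1}^n\kappa_i^{1/3},
\]
where we note that $\sum_i\kappa_i=\bar L/\mu$. With the convention $\log(1/0)=\infty$, we define
\begin{equation}
\label{eq:N}
\mathcal N(R,\delta)=S_2R+\min\big\{S_3R^{2/3}\log^{1/3}(1/\delta),\;S_3^{3/2}R\big\}.
\end{equation}

\section{Related Work}

\citet{jacsketch} obtained the $\bar L$ rate for SAGA with one sample per iteration. \citet{qian} treat arbitrary sampling, and for probabilities $p_i$ they need $\max_i\{(1+4\kappa_i)/p_i\}\log(1/\epsilon)$ iterations. Accelerated methods reduce $\bar L/\mu$ to $\sqrt{n\bar L/\mu}$~\citep{lanzhou,katyusha}. The closest results to ours are those of \citet{jst} and \citet{wang}, who reduce it further to $S_2$ in expectation. The latter also extend the lower bound of \citet{lanzhou} to this order. For equal $L_i$, \citet{ws} prove lower bounds for general randomized and deterministic algorithms, which differ by a factor of $\sqrt n$. Gradient sliding~\citep{sliding} exploits unequal smoothness deterministically in a sum of two terms.

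High-probability bounds for~\eqref{eq:problem} are commonly derived from Markov's inequality~\citep[e.g.,][Theorem~5]{s2gd}. \citet{zhu} recently gave a direct analysis of SAG and SAGA under uniform sampling. It does not require convex $f_i$, but its iteration bound contains the product of $n$, the condition number, $\log(1/\delta)$ and $\log(1/\epsilon)$.

The table lists the number of gradients that suffice with probability $1-\delta$. We write $\Lambda=\log(1/\delta)$, and $R$ stands for $\log(1/\epsilon)$ up to factors inside the logarithm that depend on the initialization.
\begin{center}
\begin{tabular}{ll}
SAGA with NUS~\citep{source,jacsketch} & $O((n+\bar L/\mu)(R+\Lambda))$\\
Katyusha~\citep{katyusha} & $O((n+\sqrt{n\bar L/\mu})(R+\Lambda))$\\
Square-root sampling~\citep{jst} & $O((n+S_2)(R+\Lambda))$\\
Accelerated full gradient~\citep{nesterov} & $O(n\sqrt{\bar L/\mu}\,R)$\\
This work & $O((n+S_2)R+\min\{S_3R^{2/3}\Lambda^{1/3},S_3^{3/2}R\})$
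\end{tabular}
\end{center}
Up to constants, the last row is never larger than the others. This follows from $S_3R^{2/3}\Lambda^{1/3}\le S_2R+n\Lambda$, $S_2\le\sqrt{n\bar L/\mu}$ and $S_3^{3/2}\le n\sqrt{\bar L/\mu}$. It can be smaller by a power of $n$. For example, take $\kappa_i=(n/i)^{5/2}$ and $\Lambda=n^{3/4}$, and ignore the factor $R$. The last row is then $n^{5/4}$, while the best of the other rows is $n^2$. By Proposition~\ref{prop:lower}, no bound that depends on the $L_i$ only through $\bar L$ can give less than $n^{7/4}$ here.

\section{Safeguarded SAGA with Momentum}

Like SAGA, our method stores one gradient $s_i$ per example. It keeps a fast sequence $z$ and a running average $w$. Given probabilities $p_i>0$ and a momentum parameter $\theta$, we set
\[
\alpha=\frac{2\theta}\mu,\qquad q=1-\frac\theta2,\qquad\tau_i=\frac{64\theta}{p_i},\qquad\rho_t=3\sqrt n\,\Delta\,\theta q^t.
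\]
To \emph{refresh} example $i$ is to perform the updates
\begin{equation}
\label{eq:refresh}
g\leftarrow\nabla f_i\big(w+\tau_i(z-w)\big),\qquad z\leftarrow z-\frac{64\alpha}{np_i}(g-s_i),\qquad s_i\leftarrow g.
\end{equation}
This is the SAGA correction with two changes. Its weight is larger by a constant factor, and the gradient is taken \emph{ahead} of $w$, by a distance that is larger for rarely-sampled examples. Other weights for the correction were studied by \citet{svag}, and related extrapolations appear in \citet{lanzhou}. The point of~\eqref{eq:refresh} is that it \emph{never increases our Lyapunov function}, whichever example is refreshed, much as a step of dual coordinate ascent~\citep{sdca} never worsens the dual objective. We can therefore add non-random refreshes without having to control a bias.

\subsection{The Safeguard}

A stored gradient stays useful until it gets too old or $z$ moves too far. The \emph{age} of an example is the number of updates of $w$ since its last refresh, where initialization counts as a refresh. To track the movement of $z$, we split the examples into the non-empty groups $G_k=\{i:2^{-k}<p_i\le2^{1-k}\}$. Group $k$ has a weight $P_k=\sum_{i\in G_k}p_i$ and a centre $c_k\in\mathbb R^d$. During iteration $t$ we say that the group is \emph{far} if
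\[
\mu P_k\norm{z-c_k}^2>|G_k|\,\rho_t.
\]
To \emph{merge} a set $\mathcal K$ of groups is to replace $z$, and every $c_k$ with $k\in\mathcal K$, by the point
\begin{equation}
\label{eq:merge}
z'=\frac{z+\sum_{k\in\mathcal K}P_kc_k}{1+\sum_{k\in\mathcal K}P_k}.
\end{equation}
Merging far groups decreases the Lyapunov function by enough to pay for refreshing all of their members. Triggered gradient updates have been used to save communication~\citep{lag}, and~\eqref{eq:merge} resembles the averaging step of Lookahead~\citep{lookahead}. Algorithm~\ref{alg:main} gives the complete method.

\begin{algorithm}
\caption{Safeguarded SAGA with momentum}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $w^0$, $\{p_i\}$, $\theta$, $\mu$, $\Delta$
\STATE Set $w$, $z$ and every $c_k$ to $w^0$, and $s_i\leftarrow\nabla f_i(w^0)$ for all $i$
\FOR{$t=1,2,\dots$}
\STATE Sample $j$ with probability $p_j$ and refresh it
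\STATE $z\leftarrow w+q(z-w)-\frac\alpha n\sum_is_i$, and $c_k\leftarrow w+q(c_k-w)$ for all $k$
\STATE $w\leftarrow w+\theta(z-w)$
\STATE Mark every example $i$ whose age is at least $32/p_i$
\WHILE{some group is far or some example is marked}
\IF{some group is far}
\STATE Merge the set of all far groups and mark all of their members
\ELSE
\STATE Refresh the first marked example and unmark it
\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Memory Requirements}

Under the sampling scheme of the next section there are at most $1+\log_2(3n)$ groups, so the method stores only logarithmically many vectors besides the $s_i$. It does not store the points at which the $s_i$ were computed. Since the individual $f_i$ need not be strongly-convex, the regularizer of a CRF can be treated as one additional summand. The other $s_i$ are then multiples of log-likelihood gradients, and can be stored through marginals as in \citet[Section~4.2]{source}.

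\section{Non-Uniform Sampling}

We propose the mixture
\begin{equation}
\label{eq:p}
p_i=\frac13\left(\frac1n+\frac{L_i^{1/2}}{\sum_jL_j^{1/2}}+\frac{L_i^{1/3}}{\sum_jL_j^{1/3}}\right).
\end{equation}
The uniform part keeps all stored gradients recent, and the square-root part gives the best rate in expectation. The cube-root part limits the harm that any one example can do while the sampler happens to miss it.

\subsection{Convergence Analysis under NUS}

Let $w^t$ be the value of $w$ after iteration $t$, and let $N_t$ be the number of gradients $\nabla f_i$ evaluated up to that time.

\begin{proposition}
\label{prop:upper}
Run Algorithm~\ref{alg:main} with any positive probabilities $p_i$ and with
\begin{equation}
\label{eq:theta}
0<\theta\le\frac1{128}\min_i\frac{p_i}{\max\{1,\sqrt{\kappa_i}\}}.
\end{equation}

(a) For every $t$ we have $\E[N_t]\le n+2t+8/\theta$ and
\[
\E[f(w^t)-f(w^*)]\le3\sqrt n\left(1-\frac\theta2\right)^t[f(w^0)-f(w^*)].
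\]
This error bound also holds if lines 6--13 are removed, in which case $N_t=n+t$.

(b) Let $\delta\in[0,1)$, $B=2^{16}\theta^2\max_i\{\kappa_i/p_i^3\}$, and $Z_t=B\min\{\log(1/\delta),t\}$. With probability at least $1-\delta$ we have, for all $t$ simultaneously,
\[
f(w^t)-f(w^*)\le3\sqrt n\,(1+\theta Z_t)\left(1-\frac\theta2\right)^t\Delta,\qquad N_t\le n+2t+\frac8\theta+8Z_t.
\]

(c) Let $0<\epsilon\le1/2$ and $R=\log(n/\epsilon)$. Use the probabilities~\eqref{eq:p} and $1/\theta=384(n+\mathcal N(R,\delta)/R)$, and stop at $t=\lceil30R/\theta\rceil$. With probability at least $1-\delta$, the point $w^t$ is an $\epsilon$-solution and
\[
N_t=O\big(nR+\mathcal N(R,\delta)\big),
\]
where the implied constant is universal.
\end{proposition}

The proofs are in Appendices A and B. For arbitrary probabilities, the contraction per iteration in \citet{source} is $\min_i\{p_i\}/(1+4\max_i\kappa_i)$. Part (a) pairs each $p_i$ with its own $\kappa_i$ and takes a square root, using one sample per iteration. With the probabilities~\eqref{eq:p} it has the same order as the rate of \citet{jst}. Parts (b) and (c) are where we improve on that rate. For instance, they show that confidence costs only a constant factor as long as $\log(1/\delta)\le R((n+S_2)/S_3)^3$.

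\subsection{A Matching Lower Bound}

A \emph{first-order algorithm} repeatedly chooses an index $i$ and a point $w$, in any adaptive and randomized way, and receives $f_i(w)$ and $\nabla f_i(w)$. We do not require its points to be bounded or to lie in the span of earlier gradients.

\begin{proposition}
\label{prop:lower}
There is a universal constant $c>0$ with the following property. Fix $\mu,\Delta>0$ and any $L_1,\dots,L_n$ with $\bar L\ge2\mu$. Let $0<\epsilon\le10^{-3}$ and $0\le\delta\le1/2$. Suppose that a first-order algorithm makes at most $N_0$ queries and, on every problem~\eqref{eq:problem} with these parameters in every dimension, returns an $\epsilon$-solution with probability at least $1-\delta$. Then
\[
N_0\ge c\,\mathcal N(\log(1/\epsilon),\delta)-n.
\]
\end{proposition}

The proof is in Appendix C. If also $\epsilon\le1/n$, then $\log(n/\epsilon)\le2\log(1/\epsilon)$. In this case Propositions~\ref{prop:upper}(c) and~\ref{prop:lower} show that the optimal number of queries is $\Theta(\mathcal N(\log(1/\epsilon),\delta))$ whenever this quantity exceeds a large enough constant times $n\log(1/\epsilon)$. In particular, if $S_2$ exceeds a large enough constant times $n$, then Algorithm~\ref{alg:main} is optimal at every confidence level with no logarithmic gap.

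\section{Discussion}

The best way to weight the examples depends on the guarantee that is wanted. Square roots of the Lipschitz constants govern the expected cost and cube roots govern the cost of confidence, and the single mixture~\eqref{eq:p} serves both purposes.

Our results have several limits. They concern a modification of SAGA, and do not analyze the SAG implementation with line-search used by \citet{source}. We assume that $\mu$ and the $L_i$ are known. We have not shown that the term $nR$ is necessary on well-conditioned problems, or that the factor $n$ inside the logarithm is needed. The constants were chosen to keep the proofs short, and we have not tested the method experimentally. An implementation for sparse CRFs would also need lazy updates of the dense vectors.

\appendix

\section*{Appendix A: Proof of Part (a) of Proposition 1}

Write $h_i=f_i/n$, $\ell_i=L_i/n=\mu\kappa_i$ and $\beta=\mu/2$. Condition~\eqref{eq:theta} gives
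\begin{equation}
\label{eq:tau}
64\theta\le\tau_i\le\frac12,\qquad\tau_i^2\ell_i\le\frac\beta2.
\end{equation}
Let $\phi_i$ be the point at which $s_i$ was computed, let $m_i(x)=h_i(\phi_i)+\langle\nabla h_i(\phi_i),x-\phi_i\rangle$, and let $D_i=h_i-m_i$. The function $D_i$ is convex and non-negative, has an $\ell_i$-Lipschitz gradient, and vanishes at $\phi_i$. Hence
\begin{equation}
\label{eq:D}
\norm{\nabla D_i(x)}^2\le2\ell_iD_i(x),\qquad D_i(x+v)\le2D_i(x)+\ell_i\norm v^2,\qquad D_i(x)\le\frac{\ell_i}2\norm{x-\phi_i}^2.
\end{equation}
The first and third inequalities are standard~\citep[Chapter~2]{nesterov}. The second follows from the first by the quadratic upper bound and Young's inequality. Our Lyapunov function is $\Phi=F+Q$, where
\[
F=f(w)-f(w^*)+\sum_i\big[(1-\tau_i)D_i(w)+\tau_iD_i(w^*)\big],\qquad
Q=\frac\beta2\Big[\norm{z-w^*}^2+\sum_kP_k\norm{c_k-w^*}^2\Big].
\]
We bound the effect of each operation on $\Phi$.

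\begin{lemma}
\label{lem:refresh}
Let $e=D_i(w+\tau_i(z-w))$ just before a refresh of example $i$. The refresh decreases $\Phi$ by at least $e/2$, and it moves $z$ by a vector $v_1$ with $\beta\norm{v_1}^2\le e$.
\end{lemma}
\begin{proof}
Let $\phi=w+\tau_i(z-w)$. The refresh adds to $m_i$ an affine function $\xi$ with $\xi(\phi)=e$ and with slope $y=\nabla D_i(\phi)$, and we have $v_1=-\tau_iy/\beta$. By~\eqref{eq:tau} and~\eqref{eq:D}, $\beta\norm{v_1}^2\le2\tau_i^2\ell_ie/\beta\le e$. The change in $\Phi$ is
\[
-(1-\tau_i)\xi(w)-\tau_i\xi(w^*)-\tau_i\langle y,z-w^*\rangle+\frac\beta2\norm{v_1}^2=-\xi(\phi)+\frac\beta2\norm{v_1}^2\le-\frac e2.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:merge}
Merging a set $\mathcal K$ of far groups during iteration $t$ decreases $\Phi$ by at least $\frac{\rho_t}8\sum_{k\in\mathcal K}|G_k|$.
\end{lemma}
\begin{proof}
Only $Q$ changes. Since~\eqref{eq:merge} is the weighted mean of the merged points and $\sum_kP_k=1$, the decrease is
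\[
\frac\beta2\Big[\norm{z-z'}^2+\sum_{k\in\mathcal K}P_k\norm{c_k-z'}^2\Big]
\ge\frac\beta2\sum_{k\in\mathcal K}P_k\big[\norm{z-z'}^2+\norm{c_k-z'}^2\big]
\ge\frac\mu8\sum_{k\in\mathcal K}P_k\norm{z-c_k}^2.
\]
The definition of a far group gives the result.
\end{proof}

Since $\Phi\ge0$, these two lemmas show that the while loop always terminates. We next treat the random part of an iteration.

\begin{lemma}
\label{lem:step}
For any state at the start of an iteration, define
\[
E_i=\min_{\tau_i/2\le b\le\tau_i}D_i(w+b(z-w)),\qquad\bar E=\sum_ip_iE_i.
\]
If example $j$ is sampled, then the value $\Phi^+$ after lines 3--5 satisfies
\[
\Phi^+\le q\Phi+\frac14\left(\frac{\bar E}2-E_j\right).
\]
\end{lemma}
\begin{proof}
We use primes for values after line 3. Let $e\ge E_j$ and $v_1$ be as in Lemma~\ref{lem:refresh}, so that $z'=z+v_1$ and $\Phi'\le\Phi-e/2$. Let $m=\sum_im_i'$ and $v_2=-\theta\nabla m/\beta$. Then
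\[
z^+=w+q(z'-w)+v_2=w+q(z-w)+v,\qquad\text{where }v=qv_1+v_2.
\]
For every $i$ there is a $b\in[\tau_i/2,\tau_i]$ with $D_i'(w+b(z-w))\le E_i$. (For $i=j$ take $b=\tau_j$, where $D_j'$ vanishes.) Put $a=b/q$, which lies in $[\tau_i/2,2\tau_i]\subseteq[\theta,1]$. We can write
\[
w^+=\Big(1-\frac\theta a\Big)w+\frac\theta a\big[w+b(z-w)+av\big].
\]
Using convexity and~\eqref{eq:D}, followed by $\theta/\tau_i=p_i/64$ and~\eqref{eq:tau}, we get
\begin{equation}
\label{eq:Dplus}
D_i'(w^+)\le(1-\theta)D_i'(w)+\frac{2\theta}aE_i+\theta a\ell_i\norm v^2
\le(1-\theta)D_i'(w)+\frac{p_i}{16}E_i+\frac{p_i\beta}{64}\norm v^2.
\end{equation}
Because $f=m+\sum_iD_i'$ and $m$ is affine, we have
\begin{align*}
F^+&=m(w^+)-f(w^*)+\sum_i\big[(2-\tau_i)D_i'(w^+)+\tau_iD_i'(w^*)\big],\\
m(w^+)-f(w^*)&=(1-\theta)[m(w)-f(w^*)]+\theta\langle\nabla m,z^+-w^*\rangle-\theta\sum_iD_i'(w^*).
\end{align*}
Combining these with~\eqref{eq:Dplus} and $\tau_i-\theta\le(1-\theta)\tau_i$ gives
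\[
F^+\le(1-\theta)F'+\theta\langle\nabla m,z^+-w^*\rangle+\frac{\bar E}8+\frac\beta{32}\norm v^2.
\]
For $Q$ we use the identity $\norm{z^+-w^*}^2=\norm{z^+-v_2-w^*}^2+2\langle v_2,z^+-w^*\rangle-\norm{v_2}^2$. Together with convexity of the squared norm, it gives
\[
Q^+\le qQ'+\frac\theta2\,\beta\norm{w-w^*}^2-\theta\langle\nabla m,z^+-w^*\rangle-\frac\beta2\norm{v_2}^2.
\]
By strong convexity, $\beta\norm{w-w^*}^2\le f(w)-f(w^*)\le F'$. We also have $\beta\norm v^2\le2e+2\beta\norm{v_2}^2$. Adding the bounds on $F^+$ and $Q^+$, we obtain
\[
\Phi^+\le q\Phi'+\frac{\bar E}8+\frac e{16}\le q\Phi+\frac{\bar E}8-\Big(\frac q2-\frac1{16}\Big)e\le q\Phi+\frac{\bar E}8-\frac{E_j}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (a)]
Let $\Phi_t$ be the value of $\Phi$ after iteration $t$. We first bound $\Phi_0$. Let $\Delta_0=f(w^0)-f(w^*)$ and $y_i=\nabla h_i(w^0)-\nabla h_i(w^*)$. Initially $D_i(w^0)=0$, and by convexity $D_i(w^*)\le\langle y_i,w^0-w^*\rangle$. Applying the first inequality of~\eqref{eq:D} to the tangents at $w^*$ gives $\sum_i\norm{y_i}^2/\ell_i\le2\Delta_0$. By Cauchy--Schwarz and~\eqref{eq:tau},
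\[
\sum_i\tau_iD_i(w^*)\le\Big(\sum_i\tau_i^2\ell_i\Big)^{1/2}\sqrt{2\Delta_0}\,\norm{w^0-w^*}\le\sqrt{\frac{n\mu}4}\sqrt{2\Delta_0}\sqrt{\frac{2\Delta_0}\mu}=\sqrt n\,\Delta_0.
\]
Initially $Q\le\Delta_0$, so $\Phi_0\le3\sqrt n\,\Delta_0\le\rho_0/\theta$.

Let $Y_t$ be the value of $\bar E/2-E_j$ in iteration $t$, and let $K_t$ be the total size of the groups merged in that iteration, counted with repetition. The three lemmas give $\Phi_t+\rho_tK_t/8\le q\Phi_{t-1}+Y_t/4$. Dividing by $\rho_t=q\rho_{t-1}$ and summing, we find that on every run
\begin{equation}
\label{eq:master}
\frac{\Phi_t}{\rho_t}+\frac18\sum_{s=1}^tK_s\le\frac{\Phi_0}{\rho_0}+\frac1{4q}\sum_{s=1}^t\frac{Y_s}{\rho_{s-1}}.
\end{equation}
Line 6 marks example $i$ at most $tp_i/32$ times in $t$ iterations, so
\begin{equation}
\label{eq:count}
N_t\le n+2t+\sum_{s=1}^tK_s.
\end{equation}
The conditional expectation of $Y_s$ is $-\bar E/2\le0$. Taking expectations in~\eqref{eq:master} gives $\E[\Phi_t]\le q^t\Phi_0$ and $\E[\sum_sK_s]\le8/\theta$. Both bounds follow, since $f(w^t)-f(w^*)\le\Phi_t$. Lemma~\ref{lem:step} holds for any state, so the error bound remains true without lines 6--13.
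\end{proof}

\section*{Appendix B: Proof of Parts (b) and (c) of Proposition 1}

We keep the notation of Appendix A. The safeguard ensures that $w$ is always heading almost directly towards each point $\phi_i$. This gives a bound on $E_i$ that holds on every run.

\begin{lemma}
\label{lem:bounded}
After iteration $t$, and also at initialization ($t=0$), we have $E_i\le B\rho_t$ for all $i$.
\end{lemma}
\begin{proof}
Fix $i\in G_k$, and write $\tau=\tau_i$ and $c=c_k$. Let the age of $i$ be $t-s$. No example is marked, so $t-s<32/p_i=\tau/(2\theta)$ and group $k$ has not been merged since the last refresh of $i$.

Refreshes take place only when no group is far, and the groups are tested immediately after each update of $w$. Thus $\mu P_k\norm{z-c}^2\le|G_k|\rho_s$ held when $\phi_i$ was chosen, it held after each later update of $w$, and it holds now. We have $P_k\ge|G_k|p_i/2$ and $\rho_t/\rho_s=q^{t-s}\ge1-\tau/4\ge7/8$. So at all of these times
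\[
\norm{z-c}\le r,\qquad\text{where }r^2=\frac{3\rho_t}{\mu p_i}.
\]
We follow the point $\psi=(1-b)w+bc$, starting with $b=\tau$ at the last refresh of $i$. At that time $\norm{\psi-\phi_i}\le\tau r$. Afterwards $w$ and $c$ change only in lines 4--5, and for any $b^+$ these lines give
\[
(1-b^+)w^++b^+c^+=w+q\big(\theta+(1-\theta)b^+\big)(c-w)+(1-b^+)\theta(z^+-c^+).
\]
Choose $b^+=(b/q-\theta)/(1-\theta)$, so that the coefficient of $c-w$ equals $b$. If $\theta\le b\le1/2$ then $b-\theta\le b^+\le b$, because $0\le1/q-1\le\theta$. It follows that $b$ stays in $[\tau/2,\tau]$ during the $t-s$ updates, and that each update moves $\psi$ by at most $\theta r$. At the end we have
\[
\norm{w+b(z-w)-\phi_i}\le b\norm{z-c}+\norm{\psi-\phi_i}\le\tau r+\tau r+(t-s)\theta r\le\frac52\tau r.
\]
By~\eqref{eq:D}, $E_i\le\frac{25}8\ell_i\tau^2r^2\le10\kappa_i\tau^2\rho_t/p_i=40960\,\theta^2(\kappa_i/p_i^3)\rho_t\le B\rho_t$.
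\end{proof}

\begin{proof}[Proof of part (b)]
Let $X_s=Y_s/(B\rho_{s-1})$. Conditional on the past, we have $X_s=\bar x/2-x_j$, where the numbers $x_i=E_i/(B\rho_{s-1})$ lie in $[0,1]$ and $\bar x=\sum_ip_ix_i$. Using $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\E[e^{X_s}\mid\text{past}]\le e^{\bar x/2}(1-\bar x/2)\le1.
\]
So $\exp(\sum_{s\le t}X_s)$ is a non-negative supermartingale starting at $1$. By Ville's maximal inequality, it stays below $1/\delta$ for all $t$ with probability at least $1-\delta$. We also always have $X_s\le1$. On this event the right side of~\eqref{eq:master} is therefore at most $1/\theta+Z_t$ for all $t$. The two claims follow from the definition of $\rho_t$ and from~\eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of part (c)]
Under~\eqref{eq:p} we have $\max\{1,\sqrt{\kappa_i}\}/p_i\le3(n+S_2)$, so~\eqref{eq:theta} holds. We also have $\kappa_i/p_i^3\le27S_3^3$. If the minimum in~\eqref{eq:N} is attained by its first term, then $\theta B\log(1/\delta)\le2^{16}\cdot27R/384^3\le R$. If it is attained by the second, then $B\le2^{16}\cdot27/384^2=12$. In both cases $Z_t\le12t$ for our choice of $t$.

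Part (b) now gives $N_t\le100t=O(nR+\mathcal N(R,\delta))$. Using $1+12x\le20e^{x/4}$ and $\epsilon/n\le1/2$, it also gives
\[
f(w^t)-f(w^*)\le60\sqrt n\,e^{-\theta t/4}\Delta\le60\sqrt n\,(\epsilon/n)^{7.5}\Delta\le\epsilon\Delta.\qedhere
\]
\end{proof}

\section*{Appendix C: Proof of Proposition 2}

The notation in this appendix is independent of Appendices A and B. We set $R=\log(1/\epsilon)$ and $\gamma=10^{-3}$, and let $N$ be the power of two in $[N_0+n,2(N_0+n))$. It suffices to show that $\mathcal N(R,\delta)=O(N)$. By translating and rescaling we may take $w^0=0$ and $\mu=1$, and give $\Delta$ any value we like.

Our hard problems are built from graphs. Fix a finite vertex set $V$ and a non-empty subset $A$. An \emph{instance} gives each example $i$ a set of edges $\mathcal E_i$ on $V$ of maximum degree at most $2$. Its energy and its solution are
\[
\mathcal E(x)=\sum_i\gamma\kappa_i\sum_{uv\in\mathcal E_i}(x_u-x_v)^2,\qquad
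x^*=\mathop{\rm argmin}_x\Big\{\frac12\norm x^2-\sum_{v\in A}x_v+\frac12\mathcal E(x)\Big\}.
\]
In the \emph{exploration game}, a player starts with the set $U=A$ and makes $N$ moves. In each move the player names an example $i$ and is told which edges of $\mathcal E_i$ touch $U$, and their endpoints are then added to $U$. The player \emph{loses} if at the end $\sum_{v\notin U}(x_v^*)^2>\epsilon|A|$.

We first reduce optimization to this game. The device of flattening each term near zero, so that it hides unknown random directions, is from \citet{ws}.

\begin{lemma}
\label{lem:game}
Suppose that under some distribution on instances, every deterministic player loses with probability greater than $\delta$. Then no algorithm with at most $N$ queries has the guarantee in Proposition~\ref{prop:lower}.
\end{lemma}
\begin{proof}
Embed $V$ in the coordinates of $\mathbb R^d$, fixing the positions of $A$ and placing the other vertices by an independent uniformly random injection. Let $r=2\sqrt{|A|}$ and $\varrho(x)=3(\norm x^2-r^2)$. For $\zeta>0$ define
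\[
g_i(x)=\frac12\sum_{uv\in\mathcal E_i}(|x_u-x_v|-\zeta)_+^2,\qquad
\tilde g_i(x)=\max_{0\le b\le1}\Big\{(1-b)g_i(x)+b\varrho(x)-\frac{r^2b^2}2\Big\}.
\]
Both functions are convex. By the degree bound, $0\le g_i(x)\le2\norm x^2$ and $\nabla g_i$ is $4$-Lipschitz. The maximizing $b$ is $(\varrho-g_i)/r^2$ clipped to $[0,1]$, and $\nabla\tilde g_i=(1-b)\nabla g_i+b\nabla\varrho$. Thus $\tilde g_i\ge g_i$, with equality if $\norm x\le r$, while $\tilde g_i=\varrho-r^2/2$ if $\norm x\ge2r$. On the ball of radius $2r$ we have $\norm{\nabla\varrho-\nabla g_i}\le20r$. So $\nabla\tilde g_i$ is Lipschitz with constant $6+400$ on that ball, and hence everywhere. We set
\[
\frac{f_i(x)}n=\frac{\kappa_i}{\sum_j\kappa_j}\Big(\frac12\norm x^2-\sum_{v\in A}x_v\Big)+\gamma\kappa_i\tilde g_i(x).
\]
Since $\sum_j\kappa_j\ge2$, the gradient of $f_i$ is $L_i$-Lipschitz. The average $f$ is $1$-strongly-convex, and $f(0)-\min f\le|A|/2=:\Delta$.

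If we replace each $\tilde g_i$ by $g_i$, the minimizer $x^\zeta$ has a non-positive objective value and so has norm at most $r$. Therefore $x^\zeta$ also minimizes $f$. As $\zeta\to0$ the gradients of the $g_i$ converge uniformly, so strong convexity gives $x^\zeta\to x^*$. There are finitely many instances and sets $U$. We can thus fix $\zeta$ so small that, whenever $U$ is a losing set, no point with $|x_v|\le\zeta/2$ for all $v\in V\setminus U$ is an $\epsilon$-solution. No point of norm at least $2r$ is an $\epsilon$-solution either.

A player can simulate the algorithm as follows. On a query $(i,x)$ it names $i$, draws the positions of the new vertices, and answers using only the edges it was just told. Call a query or the output \emph{exceptional} if it has norm less than $2r$ and has $|x_v|>\zeta/2$ for some $v\in V$ outside the current $U$. A query that is not exceptional receives the true value and gradient of $f_i$.

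In the simulation, the positions of the vertices outside $U$ are uniform among the unused coordinates, given everything the algorithm has seen. A vector of norm less than $2r$ has at most $16r^2/\zeta^2$ entries larger than $\zeta/2$ in magnitude. So the probability of any exceptional point is at most $16(N+1)|V|r^2/(\zeta^2(d-|V|))$, which tends to $0$ as $d\to\infty$.

The simulation is a mixture of the finitely many deterministic players, so it loses with probability exceeding $\delta$ by a margin independent of $d$. For large $d$ the algorithm therefore fails with probability greater than $\delta$ on some problem.
\end{proof}

The next lemma shows that $x^*$ decays slowly along a graph that conducts well. Its proof is a discrete form of the logarithmic estimate of \citet{moser}.

\begin{lemma}
\label{lem:decay}
Let $V=\{1,\dots,3M\}$ and $A=\{1,\dots,M\}$, and suppose that every vertex is connected to $A$. If
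\begin{equation}
\label{eq:conduct}
\frac1M\sum_{u=1}^M(y_u-y_{u+2M})^2\le\frac{2M}\sigma\,\mathcal E(y)\qquad\text{for all }y,
\end{equation}
then $\sum_{v>2M}(x_v^*)^2\ge\frac M9\exp(-5M/\sqrt\sigma)$.
\end{lemma}
\begin{proof}
We have $(I+\mathcal L)x^*=\mathbf 1_A$, where $\mathcal L$ is the weighted graph Laplacian with quadratic form $\mathcal E$. By the maximum principle and connectivity, all entries of $x^*$ are positive. Let $y_v=\log x_v^*$. We divide equation $v$ by $x_v^*$, sum over $v$, and use $(a-b)^2/(ab)\ge(\log a-\log b)^2$ to get
\[
\mathcal E(y)+\sum_{v\in A}e^{-y_v}\le3M.
\]
By Jensen's inequality, the mean of $y$ over $A$ is at least $-\log3$. By~\eqref{eq:conduct}, its mean over the last $M$ vertices is then at least $-\log3-\sqrt6M/\sqrt\sigma$. Applying Jensen's inequality to $e^{2y_v}$ finishes the proof, since $2\sqrt6<5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
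We bound the two terms of $\mathcal N(R,\delta)$ separately.

\medskip\noindent\emph{Step 1: the square-root term.}
Let $M_i=\lfloor R\sqrt{\gamma\kappa_i}/10\rfloor$, and suppose that $N\le\frac12\sum_iM_i$. Give each example its own path on $3M_i$ vertices, and put the first $M_i$ of them in $A$. The problem separates over the paths, and by Cauchy--Schwarz path $i$ satisfies~\eqref{eq:conduct} with $\sigma=\gamma\kappa_i$.

A move uncovers at most one vertex, on the path that was named. The paths named at most $M_i$ times account for at least half of $\sum_iM_i=|A|$. By Lemma~\ref{lem:decay}, $\sum_{v\notin U}(x_v^*)^2\ge\sqrt\epsilon\,|A|/18>\epsilon|A|$, so every player loses. This contradicts Lemma~\ref{lem:game}. Hence $\sum_iM_i<2N$, and since $N\ge n$ we conclude that
\begin{equation}
\label{eq:first}
S_2R=O(N).
\end{equation}

\medskip\noindent\emph{Step 2: splitting the examples into levels.}
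Let $m=256+\lfloor3000N/\log(1/\delta)\rfloor$, so that $e^{-3000N/m}>\delta$. We will show that
\begin{equation}
\label{eq:second}
S_3^{3/2}R=O(N\sqrt m).
\end{equation}
This implies that $S_3^{3/2}R=O(N)$ or $S_3^3R^2\log(1/\delta)=O(N^3)$, which with~\eqref{eq:first} proves the proposition.

Order the examples so that $\kappa_1\ge\dots\ge\kappa_n$. If $\sum_{i\le2m}\kappa_i^{1/3}\ge S_3/4$, then H\"older's inequality gives $(S_3/4)^{3/2}\le\sqrt{2m}\,S_2$, and~\eqref{eq:second} follows from~\eqref{eq:first}. So assume otherwise. For $k\ge0$ with $2^{k+1}m\le n$, define
\[
m_k=2^km,\qquad I_k=\{m_k+1,\dots,2m_k\},\qquad\lambda_k=\kappa_{2m_k}^{1/3},\qquad a_k=m_k\lambda_k,\qquad W_k=\sum_{l=0}^ka_l,
\]
and let $W_{-1}=0$. We keep the levels $k=0,\dots,K$ for which $\lambda_k\ge S_3/(4n)$. An index $i\in(2m_k,4m_k]$ has $\kappa_i^{1/3}\le\lambda_k$, so
\[
\frac{3S_3}4\le\sum_{i>2m}\kappa_i^{1/3}\le2W_K+\frac{S_3}4.
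\]
Thus at least one level is kept, and $S_3/4\le W_K\le S_3$.

Let $\eta=1/256$, and let $T_k$ be the largest power of two not exceeding $\eta W_k/\lambda_k$. This last quantity increases with $k$, is at least $\eta m_k\ge1$, and is at most $4\eta n\le N$. Hence each $T_k$ divides the next, $T_K$ divides $N$, and $T_k\ge\eta m_k/2$.

\medskip\noindent\emph{Step 3: a random instance.}
Let $V=\{1,\dots,3N\}$ and $A=\{1,\dots,N\}$. The edges of level $k$ are the pairs $(v,v+T_k)$ of vertices. We divide them into \emph{slots}, where slot $j$ contains the edges with $(j-1)T_k<v\le jT_k$. Each slot independently receives a set of owners. With probability $1/2$ this set is empty, and otherwise it is a uniformly random subset of $I_k$ of size $2^k$. We let $\mathcal E_i$ be the union of the slots owned by $i$, which has maximum degree at most $2$. (A single path with one random owner per edge was used by \citet{arjevani}.)

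Fix a deterministic player. At move $t$, call a slot \emph{past} if all of its vertices are at most $N+t$, \emph{future} if all are greater than $N+t$, and \emph{open} otherwise. At most two slots of each level are open at any move.

Consider an adversary that answers each move using only the past slots. It chooses the owners of a slot when the slot first becomes past, or else at the end of the game. For a slot of level $k$, let $H$ be the set of members of $I_k$ that were named while the slot was open. If $|H|\le m_k/4$, the adversary chooses a uniformly random subset of $I_k\setminus H$ of size $2^k$, and we call the slot and its edges \emph{live}. Otherwise it chooses the empty set, and we call them \emph{dead}.

By induction, $U\subseteq\{1,\dots,N+t\}$ after move $t$. Future slots do not touch $U$, and a named example never comes to own a slot that was open at the time. So the answers are the true answers for the final instance, and on that instance the game ends with $U\subseteq\{1,\dots,2N\}$.

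Let $\Omega$ be the set of instances that the adversary can produce. For such an instance, compare its probability under our distribution with its probability under the adversary. The ratio has a factor $1/2$ for each slot, and for each live slot it has the further factor
\[
\binom{m_k-|H|}{2^k}\Big/\binom{m_k}{2^k}\ge\Big(1-\frac{2|H|}{m_k}\Big)^{2^k}\ge e^{-4|H|/m}.
\]
The sizes $|H|$ sum to at most $2N$, and the number of slots is at most $\sum_k3N/T_k\le12N/(\eta m)$. Summing over $\Omega$, we get
\begin{equation}
\label{eq:prob}
\Pr(\Omega)\ge2^{-3072N/m}e^{-8N/m}\ge e^{-3000N/m}>\delta.
\end{equation}

\medskip\noindent\emph{Step 4: the conductances of the levels add up.}
Fix an instance in $\Omega$. A slot of level $0$ is open for fewer than $2T_0\le m/4$ moves, so it is live. Hence every vertex is connected to $A$. We now verify~\eqref{eq:conduct} with $M=N$.

For $u\in A$, form an electrical network from the edges $(u+jT_k,u+(j+1)T_k)$ of each level $k$ that lie in $[u,u+2N]$. Give a live edge of level $k$ the conductance $C_k=T_k\gamma2^k\lambda_k^3$, and a dead edge the conductance $0$. Let $\mathcal E^u$ be the energy of this network. An edge of level $k$ is used for at most $N/T_k$ values of $u$, and if it is live then its weight in $\mathcal E$ is at least $\gamma2^k\lambda_k^3$. Therefore
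\begin{equation}
\label{eq:average}
\frac1N\sum_{u\in A}\mathcal E^u(y)\le\mathcal E(y).
\end{equation}
Let $\nu=\gamma\eta^2/(12m)$. From $T_k\ge\eta W_k/(2\lambda_k)$ we have
\begin{equation}
\label{eq:C}
C_kT_k\ge3\nu W_k^2a_k\ge\nu(W_k^3-W_{k-1}^3).
\end{equation}

We view the edges of the network, live or dead, as nested intervals. An interval $J$ of level $k\ge1$ has $T_k/T_{k-1}$ children of level $k-1$. Define
\[
\pi(J)=\bar\pi(J)+\frac{a_k}{W_k}\,\mathbb I[J\text{ is dead}],
\]
where $\bar\pi(J)$ is the mean of $\pi$ over the children of $J$, and $\bar\pi(J)=0$ at level $0$. Since $T_la_l/W_l\le\eta m_l$, unrolling this definition shows that $\pi(J)$ is at most $\eta/T_k$ times the sum of $m_l$ over the dead intervals of levels $l\le k$ inside $J$.

These intervals belong to distinct slots, and each of these slots was open during more than $m_l/4$ moves that named a member of $I_l$. If $J=[v,v+T_k]$, then every such move $t$ satisfies $v-T_k<N+t<v+2T_k$, and each move is counted at most twice. The sum of the $m_l$ is thus at most $4\cdot2\cdot3T_k$, which gives
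\begin{equation}
\label{eq:pi}
\pi(J)\le24\eta<\frac1{10}.
\end{equation}

We claim that the effective resistance between the ends of an interval $J$ of level $k$, using only the edges of levels at most $k$ inside $J$, is at most
\begin{equation}
\label{eq:resistance}
\frac{T_k(1+10\pi(J))}{\nu W_k^3}.
\end{equation}
For $k=0$ this follows from~\eqref{eq:C}. For $k\ge1$, the children of $J$ are in series, so by induction their total resistance is at most $T_k(1+10\bar\pi(J))/(\nu W_{k-1}^3)$.

If $J$ is live, then $\pi(J)=\bar\pi(J)$ and the edge $J$ is in parallel with its children. By~\eqref{eq:C}, the total conductance is at least
\[
\frac\nu{T_k}\left[\frac{W_{k-1}^3}{1+10\pi(J)}+W_k^3-W_{k-1}^3\right]\ge\frac{\nu W_k^3}{T_k(1+10\pi(J))}.
\]
If $J$ is dead, let $b=a_k/W_k$, so that $W_{k-1}=(1-b)W_k$ and $\pi(J)=\bar\pi(J)+b$. By~\eqref{eq:pi},
\[
(1+10\pi(J))(1-b)^3\ge1+10\pi(J)-6b\ge1+10\bar\pi(J),
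\]
so the children alone give~\eqref{eq:resistance}. This proves the claim.

Putting the intervals of level $K$ in series, the resistance between $u$ and $u+2N$ is at most $4N/(\nu W_K^3)$. Equivalently, $(y_u-y_{u+2N})^2\le4N\mathcal E^u(y)/(\nu W_K^3)$ for all $y$. By~\eqref{eq:average}, condition~\eqref{eq:conduct} holds with $\sigma=\nu W_K^3/2$.

\medskip\noindent\emph{Step 5: conclusion.}
Suppose that $N\le R\sqrt\sigma/10$. By Lemma~\ref{lem:decay}, on every instance in $\Omega$ the game ends with $\sum_{v\notin U}(x_v^*)^2\ge\sqrt\epsilon\,N/9>\epsilon|A|$. By~\eqref{eq:prob}, every deterministic player then loses with probability greater than $\delta$, contradicting Lemma~\ref{lem:game}. So $N>R\sqrt\sigma/10$. Since $W_K\ge S_3/4$, the value $\sigma$ is at least a universal constant times $S_3^3/m$, and~\eqref{eq:second} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Allen-Zhu(2017)]{katyusha}
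Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.

\bibitem[Arjevani and Shamir(2016)]{arjevani}
Y.~Arjevani and O.~Shamir. Oracle complexity of second-order methods for finite-sum problems. arXiv:1611.04982, 2016.

\bibitem[Chen et~al.(2018)]{lag}
T.~Chen, G.~Giannakis, T.~Sun, and W.~Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. \emph{NeurIPS}, 2018.

\bibitem[Defazio et~al.(2014)]{saga}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NIPS}, 2014.

\bibitem[Gower et~al.(2018)]{jacsketch}
R.~M. Gower, P.~Richt\'arik, and F.~Bach. Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching. arXiv:1805.02632, 2018.

\bibitem[Jin et~al.(2022)]{jst}
Y.~Jin, A.~Sidford, and K.~Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640, 2022.

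\bibitem[Kone\v{c}n\'y and Richt\'arik(2013)]{s2gd}
J.~Kone\v{c}n\'y and P.~Richt\'arik. Semi-stochastic gradient descent methods. arXiv:1312.1666, 2013.

\bibitem[Lan and Ouyang(2016)]{sliding}
G.~Lan and Y.~Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905, 2016.

\bibitem[Lan and Zhou(2018)]{lanzhou}
G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming}, 171, 2018.

\bibitem[Le~Roux et~al.(2012)]{roux}
N.~Le~Roux, M.~Schmidt, and F.~Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. \emph{NIPS}, 2012.

\bibitem[Morin and Giselsson(2019)]{svag}
M.~Morin and P.~Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. arXiv:1903.09009, 2019.

\bibitem[Moser(1961)]{moser}
J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Communications on Pure and Applied Mathematics}, 14, 1961.

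\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Qian et~al.(2019)]{qian}
X.~Qian, Z.~Qu, and P.~Richt\'arik. SAGA with arbitrary sampling. arXiv:1901.08669, 2019.

\bibitem[Schmidt et~al.(2015)]{source}
M.~Schmidt, R.~Babanezhad, M.~O. Ahmed, A.~Defazio, A.~Clifton, and A.~Sarkar. Non-uniform stochastic average gradient method for training conditional random fields. arXiv:1504.04406, 2015.

\bibitem[Shalev-Shwartz and Zhang(2013)]{sdca}
S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14, 2013.

\bibitem[Wang and Zhang(2022)]{wang}
N.~Wang and S.~Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524, 2022.

\bibitem[Woodworth and Srebro(2016)]{ws}
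B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

\bibitem[Zhang et~al.(2019)]{lookahead}
M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba. Lookahead optimizer: $k$ steps forward, 1 step back. \emph{NeurIPS}, 2019.

\bibitem[Zhu et~al.(2026)]{zhu}
F.~Zhu, R.~W. Heath~Jr., and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

\end{thebibliography}

\end{document}
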